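\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}

\title{The Cost of Oversolving in Retrospective Approximation\\ with Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower and upper bounds are proved for the sampling error that no inner solver of a retrospective-approximation method can avoid. The problems considered are smooth, have deterministic and possibly nonconvex constraints, and have objective components whose gradients are bounded by one and $1$-Lipschitz. The dimension, the diameter of the feasible set, and the range of the objective are unrestricted. A sampled problem with $N$ terms is solved to a maximum-norm KKT tolerance~$\epsilon$. For large $N$ and small $\epsilon\sqrt N$, the worst-case mean-square gradient error at the \emph{best} acceptable point is shown to be of order $\min\{1,N^{-1}\exp(\Theta(1/(N\epsilon^2)))\}$. Hence there is a threshold at tolerances of order $1/\sqrt{N\ln N}$. Above it, acceptable points with uniformly vanishing true residual always exist, although the proof uses the sampling distribution to select them. Below it, there is a problem with polynomially many variables on which, with high probability, every acceptable point has a true KKT residual that exceeds an absolute constant. The results determine the tolerances at which the sampling-error assumption of Curtis, Khatti, and Robinson can be met with a problem-independent constant.
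\end{abstract}

\section{Introduction}\label{sec.introduction}

This paper asks how accurately a sampled optimization problem can be solved before its approximate solutions cease to say anything about the true problem. The question arises in retrospective approximation (RA), where an expectation is minimized by passing sample averages of increasing size to a deterministic solver. In the interior-point RA method of Curtis, Khatti, and Robinson~\cite{CKR}, a solve ends once each of five blocks of the Karush--Kuhn--Tucker (KKT) residual is small in the $\ell_\infty$-norm. Their convergence theorem allows the tolerances to vanish arbitrarily fast. In exchange, it assumes that the mean-square error of the sampled gradient, at the point returned by the solver, is at most a constant divided by the sample size $N$.

That assumption is a hypothesis about the solver as well as the problem, since the returned point depends on the sample. One might hope to remove it by designing a better solver, for instance through regularization or a careful choice of barrier parameter. Whether this is possible depends on whether the termination test accepts any good point at all, which is the question that we answer.

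Earlier analyses of RA control the same error by assuming a uniform law of large numbers for the relative gradient error \cite{BBG,NBPY}. Quantitative uniform laws for gradients involve the dimension \cite{MBM} or use special structure, such as that of generalized linear models \cite{FSS}. However, a failure of uniform convergence only shows that \emph{some} point is bad. The same is true of Feldman's examples \cite{Feldman}, and of the example of Areces, Duchi, and Sommers~\cite{ADS} in which some minimizer of a nonsmooth convex sample average is far from stationary. The closest results that we know about \emph{all} sampled solutions concern objective values. Shalev-Shwartz, Shamir, Srebro, and Sridharan~\cite{SSSS} give a convex problem whose unique sampled minimizer overfits. Burla and Livni~\cite{BL} show, in dimension $6N$, that every point within $\Theta(N^{-3/2})$ of the sampled optimal value can have constant excess risk. They note that their bounds do not apply to smooth objectives. Our problems are smooth but nonconvex, so the settings are not comparable. A new difficulty in ours is that a KKT test accepts saddle points, local maximizers, and flat regions, and a lower bound must cover all of these.

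\subsection{Contributions}

We consider the problems of \cite{CKR}, assumed feasible, with the gradient bound and the gradient Lipschitz constant of the objective components normalized to one. Let $\chi(N,\epsilon)$ be the least constant that can be guaranteed in the sampling-error assumption when the sampled KKT residual must be at most $\epsilon$; see \eqref{eq.chi}. Theorem~\ref{th.main} states that, for absolute constants $c,C>0$, all $N\geq C$, and all $\epsilon\leq c/\sqrt N$,
\begin{equation}\label{eq.main}
c\min\big\{N,\ e^{c/(N\epsilon^2)}\big\}\ \leq\ \chi(N,\epsilon)\ \leq\ \min\big\{4N,\ e^{C/(N\epsilon^2)}\big\}.
\end{equation}
Thus a problem-independent constant is available if and only if $\epsilon\sqrt N$ stays bounded away from zero as $N$ grows. Moreover, solving beyond the noise level $N^{-1/2}$ by a factor of order only $\sqrt{\ln N}$ can force a true residual of constant size. The examples that show this have at most $N^C$ variables, compact feasible sets, and linearly independent active constraint gradients. Their residuals cannot be repaired by recomputing slacks or multipliers.

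The exponential in \eqref{eq.main} may be unexpected. Since the gradients have $\ell_2$-norm at most one, at any point at most $1/(N\epsilon^2)$ coordinates of the sampled gradient have standard deviation above $\epsilon$. An $\ell_\infty$-norm test therefore sees only a few random quantities at a time. Our construction shows that it can nevertheless force a point to be correlated with exponentially many of them.

Three restrictions should be kept in mind. First, \eqref{eq.main} is a worst-case statement over a class in which the dimension, the diameter, the range of the objective, and the constants associated with the constraints are not normalized. It does not contradict the theorem in \cite{CKR}. Second, the upper bound is an existence result that uses the sampling distribution, and it is not a practical algorithm. Third, the test in \cite{CKR} has a relative part as well as an absolute part. The lower bound applies whenever their sum is small. Its consequences for the outer loop (Corollary~\ref{cor.ra}) are proved for relative tolerances that are zero or tend to zero.

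\subsection{Notation}

The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Constants with numerical subscripts keep their values. We write $[d]:=\{1,\dots,d\}$, $v^{(j)}$ for entry $j$ of a vector $v$, and $(a)_\pm:=\max\{\pm a,0\}$, taken entrywise for vectors. In our constructions, smooth means $C^\infty$. We fix a smooth function $\rho:\R\to[0,1]$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and has $\rho'>0$ on $(0,1)$. Since $\rho\geq0$ and $\rho''$ is bounded, Taylor's theorem gives $\rho'\leq C\sqrt\rho$.

\subsection{Organization}

The problem class and $\chi(N,\epsilon)$ are defined in \S\ref{sec.problem}. The examples are built in \S\ref{sec.construction}. Both bounds, and their consequences for RA, are proved in \S\ref{sec.analysis}. Remaining questions are stated in \S\ref{sec.conclusion}.

\section{Problem Formulations}\label{sec.problem}

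We consider problems of the form
\begin{equation}\label{eq.problem}
\min_{x\in\R^n}\ f(x):=\E[F(x,\xi)]\quad\text{subject to}\quad c_\Ecal(x)=0\ \ \text{and}\ \ c_\Ical(x)\leq0,
\end{equation}
with any finite numbers of variables and constraints, under the following assumption.

\begin{assumption}\label{ass.main}
The function $F$ is bounded below and is integrable in $\xi$ for each $x$. For each $\xi$, the gradient $\nabla F(\cdot,\xi)$ exists, is bounded by one, and is $1$-Lipschitz, both in the $\ell_2$-norm. The functions $c_\Ecal$ and $c_\Ical$ are bounded and have bounded, Lipschitz continuous Jacobians. The feasible set is nonempty.
\end{assumption}

This implies both standing assumptions in \cite[\S2]{CKR}. Throughout, $\Scal$ is a sample of $N$ independent copies of $\xi$, and $f_\Scal$ is the average of $F(\cdot,\xi)$ over $\Scal$.

A \emph{primal-dual point} is a tuple $b=(x,s,y_\Ecal,y_\Ical,z)$ with $s\geq0$ and $z\geq0$. It is \emph{interior} if $s>0$, $z>0$, and $c_\Ical(x)+s>0$. For a differentiable objective $\tilde f$, its five residual blocks are
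\begin{equation}\label{eq.blocks}
\nabla\tilde f(x)+\nabla c_\Ecal(x)y_\Ecal+\nabla c_\Ical(x)y_\Ical,\qquad y_\Ical-z,\qquad c_\Ecal(x),\qquad c_\Ical(x)+s,\qquad\operatorname{diag}(s)z.
\end{equation}
Let $R_{\tilde f}(b)$ be the largest of their $\ell_\infty$-norms. Only the first block involves the objective, so
\begin{equation}\label{eq.triangle}
|R_f(b)-R_{f_\Scal}(b)|\leq\|\nabla f(x)-\nabla f_\Scal(x)\|_\infty.
\end{equation}

Outer iteration $k$ of the method in \cite{CKR} draws a fresh sample $\Scal_k$ of prescribed size $N_k$. Its inner solver starts from a point $b_{k,0}$ and returns a point $\hat b_k$ with
\begin{equation}\label{eq.test}
\|r_{a,k}(\hat b_k)\|_\infty\leq\gamma_{k,a}\|r_{a,k}(b_{k,0})\|_\infty+\epsilon_{k,a}\quad\text{for all }a\in[5],
\end{equation}
where $r_{a,k}$ is block $a$ of \eqref{eq.blocks} for the objective $f_{\Scal_k}$, $\gamma_{k,a}\in[0,1)$, and $\epsilon_{k,a}>0$. Because $\nabla f$ is bounded, the sampling-error assumption in \cite[\S4]{CKR} amounts to a constant bound on $N_k\E\|\nabla f(x)-\nabla f_{\Scal_k}(x)\|_\infty^2$, conditionally on the past, at both the starting point and the returned point. At the starting point it holds with constant one, by independence.

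To study the returned point, define an \emph{$\epsilon$-solver} for a given problem to be any measurable map $\Scal\mapsto b(\Scal)$ with $R_{f_\Scal}(b(\Scal))\leq\epsilon$. No limit is placed on its computational effort or its knowledge of the problem. With $x(\Scal)$ denoting the first component of $b(\Scal)$, set
\begin{equation}\label{eq.chi}
\chi(N,\epsilon):=\sup_{\text{problems}}\ \inf_{\epsilon\text{-solvers}}\ N\,\E\|\nabla f(x(\Scal))-\nabla f_\Scal(x(\Scal))\|_\infty^2,
\end{equation}
where the supremum is over all problems satisfying Assumption~\ref{ass.main}.

\section{Construction}\label{sec.construction}

We first describe the idea informally. Let $g$ be $\sqrt N$ times the sample mean of a vector of independent signs, split into $T$ groups $g_1,\dots,g_T$ of $m$ entries each. The variables are a vector $w$ in a cube, split in the same way, and a \emph{clock} $t$ on a circle. Up to scaling, the sampled objective contains the term
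\[
-\sum_{i\in[T]}(\sigma_i(t)-\sigma_*(t))\,g_i^\top w_i.
\]
As the clock advances, the weights $\sigma_i$ rise from zero to one in turn. Later $\sigma_*$ rises and cancels them all. While $\sigma_i$ is rising, stationarity in $w_i$ forces $g_i^\top w_i\geq cm$, so the term is decreasing in $t$. We add six staggered copies, so that some $\sigma_i$ is rising at every time. Stationarity in $t$ is then possible only if this decrease is balanced by a copy in which $\sigma_*$ is rising, and that copy must have $g^\top w\geq cmT$. An extra variable converts this correlation into a large true residual.

The obstacle is the gradient bound, which a linear function of all $mT$ entries would violate. We meet the bound by clipping sums over old groups, and by using equality constraints to stretch the feasible set in the directions of those groups. The stretching must move the point only a little in the $\ell_1$-norm as the clock advances, since otherwise an $\ell_\infty$-norm test would not detect the slope in $t$.

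\subsection{From a Parametrized Set to a Constrained Problem}

Let $P,\varrho,\eta_1,\dots,\eta_d>0$, $\Tbb:=\R/P\Z$, and $\Vcal:=\prod_{j\in[d]}[-\eta_j,\eta_j]$. Given a smooth map $\Psi:\Tbb\times\R^d\to\R^{d'}$, set $n:=2+d+d'$ and
\begin{equation}\label{eq.X}
X(t,v):=\big(\varrho\cos(2\pi t/P),\ \varrho\sin(2\pi t/P),\ v,\ \Psi(t,v)\big)\in\R^n.
\end{equation}
We write $\zeta=(t,v)$, and $\partial_j$ for the derivative with respect to $v^{(j)}$. The first lemma lets us work with the parameters $\zeta$ alone.

\begin{lemma}\label{lem.realize}
Let $\Xi$ be a finite set. Suppose that, for each $\xi\in\Xi$, the function $\phi(\cdot,\xi):\Tbb\times\R^d\to\R$ is smooth and
\begin{equation}\label{eq.lip}
|\phi(\zeta,\xi)-\phi(\zeta',\xi)|\leq\tfrac14\|X(\zeta)-X(\zeta')\|_2\quad\text{for all }\zeta,\zeta'\in\Tbb\times\Vcal.
\end{equation}
Then there are smooth functions $F$, $c_\Ecal$, and $c_\Ical$ on $\R^n$ that satisfy Assumption~\ref{ass.main}, with at most $2n$ constraints and a compact feasible set on which the linear independence constraint qualification (LICQ) holds, and there is a map $x\mapsto\zeta(x)\in\Tbb\times\Vcal$, with the following property. Let $\tilde f$ and $\tilde\phi$ be the averages of $F$ and $\phi$ under any probability distribution on $\Xi$. If $R_{\tilde f}(b)\leq\epsilon\leq1$, then at $\zeta(x)=(t,v)$ one has
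\begin{subequations}
\begin{align}
|\partial_t\tilde\phi|&\leq5\epsilon\|\partial_tX\|_1,\label{eq.stat_t}\\
\varsigma\,\partial_j\tilde\phi&\geq-5\epsilon\|\partial_jX\|_1\quad\text{for all $j\in[d]$ and $\varsigma\in\{\pm1\}$ with $\varsigma v^{(j)}\leq\eta_j/2$}.\label{eq.stat_v}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We first extend the objective. Let $\Xcal:=X(\Tbb\times\Vcal)$, which is a compact subset of the embedded manifold $X(\Tbb\times\R^d)$. Fix $\xi$. Near $\Xcal$, let $G$ be the composition of $\phi(X^{-1}(\cdot),\xi)$ with the nearest-point projection onto this manifold. Then $G$ is smooth. On $\Xcal$, its gradient is tangent to the manifold and so has norm at most $1/4$ by \eqref{eq.lip}.

It follows that $G$ is $\frac12$-Lipschitz on some bounded open neighborhood $\Ucal$ of $\Xcal$. Indeed, otherwise a sequence of violating pairs would converge either to two distinct points of $\Xcal$, contradicting \eqref{eq.lip}, or to a single point, contradicting the gradient bound. Setting $G$ to zero outside a sufficiently large ball preserves this Lipschitz constant. A real-valued Lipschitz function extends to $\R^n$ with the same constant \cite{McShane}. Let $G_\delta$ be a mollification of such an extension at scale $\delta$. Let $\beta$ be a smooth cutoff, compactly supported in $\Ucal$ and equal to one near $\Xcal$. As $\delta\to0$, one has $G_\delta\to G$ in $C^1$ on the support of $\beta$. Thus, for small $\delta$, the function $\hat F(\cdot,\xi):=G_\delta+\beta(G-G_\delta)$ is smooth, compactly supported, $1$-Lipschitz, and equal to $G$ near $\Xcal$.

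We next define the constraints. Write $\hat x=(\omega,\hat v,\psi)\in\R^2\times\R^d\times\R^{d'}$, and let $t(\omega)\in\Tbb$ be the clock value given by the angle of $\omega$. The set $\Xcal$ is described by
\[
\|\omega\|_2^2-\varrho^2=0,\qquad\psi-\Psi(t(\omega),\hat v)=0,\qquad\pm\hat v^{(j)}-\eta_j\leq0\quad(j\in[d]),
\]
where the term involving $\Psi$ is smoothly cut off near $\omega=0$. The LICQ holds by the triangular structure of these constraints. Add one smooth inequality constraint function that equals $-1$ near $\Xcal$ and equals $1$ outside some ball. Multiply all the others by a compactly supported cutoff that equals one on that ball. Call the resulting functions $\hat c=(\hat c_\Ecal,\hat c_\Ical)$. For a large constant $D$, set
\[
F(x,\xi):=D\hat F(x/D,\xi)\quad\text{and}\quad(c_\Ecal,c_\Ical)(x):=D\hat c(x/D).
\]
This preserves first derivatives and divides second derivatives by $D$, so Assumption~\ref{ass.main} holds for large $D$. With $\hat x=x/D$, let $\zeta(x):=(t(\omega),v)$, where $v$ is the projection of $\hat v$ onto $\Vcal$ and $t(0):=0$.

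Now suppose that $R_{\tilde f}(b)\leq\epsilon\leq1$. The implied constants below depend on $X$, $\hat F$, and $\hat c$, but not on $D$, $\epsilon$, $b$, or the distribution. Since $s\geq0$, each entry of $|\hat c_\Ecal(\hat x)|$ and of $\hat c_\Ical(\hat x)$ is at most $\epsilon/D$. Hence, for large $D$, the point $\hat x$ lies in the ball and $\hat x=X(\zeta(x))+O(\epsilon/D)$.

Let $\partial$ be $\partial_t$ or $\partial_j$. Let $p$ be the corresponding derivative, at $(t,\hat v)$, of the map \eqref{eq.X} with $\|\omega\|_2$ in place of $\varrho$. Then $\nabla c_\Ecal(x)^\top p=0$ and $p=\partial X(\zeta(x))+O(\epsilon/D)$. Since $\|\partial X\|_1$ is bounded away from zero, for large $D$ one has
\[
|\nabla\tilde f(x)^\top p-\partial\tilde\phi|+\epsilon\|p\|_1\leq2\epsilon\|\partial X\|_1.
\]
Take the inner product of the first block of \eqref{eq.blocks} with $p$. For $\partial=\partial_t$, this gives \eqref{eq.stat_t}. For $\partial=\partial_j$, it gives $|\partial_j\tilde\phi+y_+-y_-|\leq2\epsilon\|\partial_jX\|_1$, where $y_\pm$ are the multipliers of the two bounds on coordinate $j$. If $v^{(j)}\leq\eta_j/2$, then the slack of the upper bound is at least $D\eta_j/2-1\geq1$. The fifth and second blocks then give $y_+\leq2\epsilon$, while $z\geq0$ gives $y_-\geq-\epsilon$. Since $\|\partial_jX\|_1\geq1$, this proves \eqref{eq.stat_v} for $\varsigma=1$. The other sign is symmetric.
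\end{proof}

\subsection{A Causal Encoding}

For an integer $J\geq2$, set
\[
m:=100J,\qquad T:=2^J,\qquad K:=mT.
\]
A vector $w\in\R^K$ is split into \emph{groups} $w_1,\dots,w_T\in\R^m$. A \emph{block} of \emph{level} $\ell\in\{0,\dots,J\}$ is a set $B=\{i_B-2^\ell+1,\dots,i_B\}\subseteq[T]$ whose last index $i_B$ is a multiple of $2^\ell$. For $Z\subseteq[T]$, the vector $w_Z$ collects the groups indexed by $Z$.

The stretching uses the following real-valued tree code. Tree codes are due to Schulman~\cite{Schulman}, and causal encodings of real vectors by random triangular matrices were studied by Schulman and Srivastava~\cite{SS}. We prove the version that we need.

\begin{lemma}\label{lem.code}
There are matrices $A_1,\dots,A_{2T}\in\R^{100m\times K}$, with entries of magnitude at most $2^{CJ}$, such that $A_iw$ depends only on the groups with index at most $i$ and the following holds. For every $w\in\R^K$ and every block $B$ of level $\ell$, at least $m2^\ell$ entries of $(A_1w,\dots,A_{i_B+2^\ell}w)$ have magnitude at least $\|w_B\|_1$.
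\end{lemma}

\begin{proof}
We use \cite[Theorem~II.13]{DS}: for a $d_1\times d_2$ standard Gaussian matrix with $d_1\geq d_2$, each of the events $s_{\max}>\sqrt{d_1}+\sqrt{d_2}+u$ and $s_{\min}<\sqrt{d_1}-\sqrt{d_2}-u$ for the extreme singular values has probability at most $e^{-u^2/2}$.

Let $G$ be a $2T\times T$ array of independent $100m\times m$ matrices, where the matrix in position $(i,i')$ is standard Gaussian if $i'\leq i$ and is zero otherwise. Fix $i\in[2T]$ and let $Z_k:=\{i'\in[T]:2^k\leq i-i'<2^{k+1}\}$. Fix $k\geq0$ with $Z_k\neq\emptyset$, so that $k\leq J$, and put $d:=m2^k$. Let $\Rcal$ be the set of $100d$ rows in positions $i-2^k+1,\dots,i$ of the array. On these rows, the columns of $Z_k,Z_{k+1},\dots$ are fully Gaussian. At most $d$ other columns are nonzero on $\Rcal$, and we call them \emph{recent}.

For $I\subset\Rcal$ with $|I|=99d$, let $\Pi_I$ be the orthogonal projection in $\R^I$ onto the complement of the span of the recent columns. It has rank at least $98d$ and is independent of the submatrix $G_{I,Z_k}$. Consider the bounds
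\begin{equation}\label{eq.singular}
s_{\min}(\Pi_IG_{I,Z_k})\geq4\sqrt d\ \ \text{for all }I\qquad\text{and}\qquad\|G_{\Rcal,Z_{k+j}}\|_2\leq7\cdot2^j\sqrt d\ \ \text{for all }j\in[J].
\end{equation}
Taking $u=4\sqrt d$, the first fails with probability at most $\binom{100d}{d}e^{-8d}\leq e^{-2d}$. Taking $u=2\sqrt d$, the second fails with probability at most $Je^{-2d}$. Since $2T(J+1)^2e^{-2m}+400K^2e^{-K^2/2}<1$, there is a realization that satisfies \eqref{eq.singular} for all $(i,k)$ and has all entries at most $K$ in magnitude. Fix one.

Given $w$ and $B$ with $w_B\neq0$, take $i=i_B+2^\ell$, so that $B=Z_\ell$. Choose $k\geq\ell$ to maximize $16^k\|w_{Z_k}\|_2$, and put $\nu:=\|w_{Z_k}\|_2$. Let $I$ be obtained from $\Rcal$ by deleting the $d$ rows on which $Gw$ is largest in magnitude. By \eqref{eq.singular},
\[
\|(Gw)_I\|_2\geq\|\Pi_I(Gw)_I\|_2\geq4\sqrt d\,\nu-\sum_{j\geq1}7\cdot2^j16^{-j}\sqrt d\,\nu=3\sqrt d\,\nu.
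\]
Thus some entry in $I$, and hence each of the $d\geq m2^\ell$ deleted entries, has magnitude at least $\nu/4$. Since $\nu\geq16^{-J}K^{-1/2}\|w_B\|_1$, one can take $A_i$ to be row $i$ of the array $4\cdot16^J\sqrt K\,G$.
\end{proof}

The entries of $A_iw$ can be large, so we represent each by a vector of bounded $\ell_1$-norm. Let $Y\leq2^{CJ}$ be an integer that bounds their magnitudes for $w\in[-1,1]^K$. Let $\beta:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $(-2,2)$. Define
\[
\Gamma(y):=\big(\beta(y-k),\ (y-k)\beta(y-k)\big)_{k\in\Z,\ |k|\leq Y}.
\]
Then, for all $y,y'\in[-Y,Y]$,
\begin{equation}\label{eq.Gamma}
\|\Gamma(y)\|_1\leq12\quad\text{and}\quad\|\Gamma(y)-\Gamma(y')\|_2\geq\tfrac13\min\{1,|y-y'|\}.
\end{equation}
The first bound holds since at most four pairs are nonzero. For the second, choose $k$ with $|y-k|\leq1/2$ and put $a:=\beta(y'-k)$. Let $\Delta$ be the distance between the pairs $(1,y-k)$ and $a\,(1,y'-k)$. If $a\leq1/2$, then $\Delta\geq1/2$. Otherwise, $\frac12|y-y'|\leq a|y-y'|\leq\Delta+(1-a)|y-k|\leq\frac32\Delta$.

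\subsection{The Problem Instance}\label{sec.instance}

We begin with the weights. Set
\[
\sigma_{\{i\}}(t)=\sigma_i(t):=\rho\Big(\frac{t-i+1}2\Big),\qquad\sigma_B(t):=\rho\Big(\frac{t-i_B}{2^\ell}-2\Big)\ \ \text{if $\ell\geq1$},\qquad\sigma_*(t):=\rho\Big(\frac tT-4\Big).
\]
For a block $B$ of level $\ell<J$, let $\lambda_B:=\sigma_B-\sigma_{B'}$, where $B'$ is the block of level $\ell+1$ containing $B$. Let $\lambda_{[T]}:=\sigma_{[T]}-\sigma_*$. In each difference, the second function starts to rise only after the first has reached one. Therefore,
\begin{equation}\label{eq.weights}
0\leq\lambda_B\leq1,\qquad|\lambda_B'|\leq C2^{-\ell},\qquad\text{and}\qquad\sum_{B\ni i}\lambda_B=\sigma_i-\sigma_*.
\end{equation}
Call $B$ \emph{active} at $t$ if $\lambda_B(t)>0$; otherwise $\lambda_B'(t)=0$ as well. A block $\{i\}$ can be active only if $i-1<t<i+7$. A block of level $\ell\geq1$ can be active only if
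\begin{equation}\label{eq.active}
i_B+2\cdot2^\ell<t<\min\{i_B+7\cdot2^\ell,\ 5T\}.
\end{equation}
In particular, at most eight blocks of each level are active at any time.

For $i\in[2T]$, let $\alpha_i(t):=\rho(t-i-1)-\rho(t/T-5)$. This is zero for $t\leq i+1$ and one on $[i+2,5T]$. Define
\[
\Psi_0(t,w):=\big(\alpha_i(t)\,\Gamma((A_iw)^{(j)})\big)_{i\in[2T],\ j\in[100m]}.
\]

Next we define the clipped sums. For $\xi\in\{\pm1\}^d$ and $\Lambda>0$, let $\operatorname{cl}_\Lambda(w,\xi)$ be the multilinear polynomial in $w\in\R^d$ whose value at each $w\in\{\pm1\}^d$ is the projection of $\xi^\top w$ onto $[-\Lambda\sqrt d,\Lambda\sqrt d]$. It is odd in $\xi$. On $[-1,1]^d$, it is bounded by $\Lambda\sqrt d$ and its partial derivatives are bounded by one. Fix the absolute constants
\[
c_1:=\min_{t\in\R}\sum_{i\in\Z}\tfrac12\rho'\Big(\frac{t-i+1}2\Big)>0,\qquad c_2:=\frac{c_1}{32\|\rho'\|_\infty}\leq1,\qquad\Lambda_0\geq1\ \ \text{with}\ \ 4e^{-\Lambda_0^2/4}\leq\frac{c_2}4.
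\]
For $w\in\R^K$ and $\xi\in\{\pm1\}^K$, define
\[
h_B(w,\xi):=\operatorname{cl}_{\sqrt m}(w_B,\xi_B),\qquad\Phi(t,w,\xi):=\sum_B\lambda_B(t)h_B(w,\xi),\qquad H(w,\xi):=\frac{\operatorname{cl}_{\Lambda_0}(w,\xi)}{\Lambda_0\sqrt K}.
\]
No clipping occurs at level zero, so $h_{\{i\}}(w,\xi)=\xi_i^\top w_i$. The functions $\Phi$ and $\Psi_0$ vanish for $t\notin(0,6T)$, so they define smooth functions of $t\in\Tbb$ with $P:=6T$.

Finally, we combine six copies, indexed by $r\in\{0,\dots,5\}$. Let $t_r\in[0,6T)$ represent $t-rT$ modulo $P$. Let $\xi=(\xi^r)_r$ be uniform on $\{\pm1\}^{6K}$, and let $v=(w^r,u^r)_r$ range over $\Vcal:=([-1,1]^K\times[-1/K,1/K])^6$. In \eqref{eq.X}, take $\varrho:=mP/(2\pi)$ and $\Psi(t,v):=(\Psi_0(t_r,w^r))_r$, so that $n\leq2^{CJ}$. For a constant $\kappa\in(0,1]$, set
\begin{equation}\label{eq.phi}
\phi(t,v,\xi):=\kappa\sum_{r=0}^5\Big(-\frac{\Phi(t_r,w^r,\xi^r)}{\sqrt m}+K(u^r)^2-u^rH(w^r,\xi^r)\Big).
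\end{equation}
Its expectation is $\kappa K\sum_r(u^r)^2$. Nothing in the construction depends on $N$ or $\epsilon$.

\section{Analysis}\label{sec.analysis}

\subsection{Lower Bound}\label{sec.lower}

Our first task is to verify that Lemma~\ref{lem.realize} applies with a scale factor that does not depend on $J$.

\begin{lemma}\label{lem.lipschitz}
On $\Tbb\times\Vcal$, one has $\|\partial_tX\|_1\leq Cm$. Moreover, there is an absolute constant $\kappa\in(0,1]$ for which \eqref{eq.phi} satisfies \eqref{eq.lip}.
\end{lemma}

\begin{proof}
The circle in \eqref{eq.X} is traversed with speed $m$, and $\sum_i|\alpha_i'(t)|\leq3\|\rho'\|_\infty$. With \eqref{eq.Gamma}, this proves the first claim.

Consider one copy at a fixed time $t\in[0,6T)$. For $w,w'\in[-1,1]^K$, let $\Delta$ be the Euclidean distance between $(w,\Psi_0(t,w))$ and $(w',\Psi_0(t,w'))$. The active blocks of level zero contribute at most $8\sqrt m\,\Delta$ to $|\Phi(t,w,\xi)-\Phi(t,w',\xi)|$. Let $B$ be an active block of level $\ell\geq1$, and put $d_\ell:=m2^\ell$. By \eqref{eq.active}, one has $\alpha_i(t)=1$ for all $i\leq i_B+2^\ell$. Hence Lemma~\ref{lem.code} and \eqref{eq.Gamma} give
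\[
\Delta\geq\tfrac13\sqrt{d_\ell}\,\min\{1,\|w_B-w_B'\|_1\}.
\]
The change in $h_B$ is at most $\min\{2\sqrt{md_\ell},\|w_B-w_B'\|_1\}$, so
\[
|h_B(w,\xi)-h_B(w',\xi)|\leq\begin{cases}2\sqrt{md_\ell}&\text{if }\sqrt{d_\ell}\leq3\Delta,\\ 3\Delta/\sqrt{d_\ell}&\text{otherwise.}\end{cases}
\]
Both cases sum geometrically over $\ell$. Thus $|\Phi(t,w,\xi)-\Phi(t,w',\xi)|\leq C\sqrt m\,\Delta$. The function $Ku^2-uH(w,\xi)$ has gradient norm at most $4$ on $[-1,1]^K\times[-1/K,1/K]$. It follows that
\begin{equation}\label{eq.lateral}
|\phi(t,v,\xi)-\phi(t,v',\xi)|\leq C\kappa\|X(t,v)-X(t,v')\|_2.
\end{equation}

Now let $\zeta=(t,v)$ and $\zeta'=(t',v')$, and let $\delta$ be the distance between $t$ and $t'$ in $\Tbb$. The circle coordinates give $m\delta\leq C\|X(\zeta)-X(\zeta')\|_2$. By \eqref{eq.weights}, one has $|\partial_t\Phi|\leq C\sum_\ell2^{-\ell}m2^{\ell/2}\leq Cm$. Thus, passing from $(t,v')$ to $(t',v')$ changes $\phi$ by at most $C\kappa m\delta$ and changes $X$ by at most $Cm\delta$. Combining these bounds with \eqref{eq.lateral} yields $|\phi(\zeta,\xi)-\phi(\zeta',\xi)|\leq C\kappa\|X(\zeta)-X(\zeta')\|_2$, which proves the second claim.
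\end{proof}

The next lemma collects the required properties of the sample. A bar denotes an average over $\Scal$, and $g^r:=\sqrt N\,\overline{\xi^r}\in\R^K$. We omit $r$ when a single copy is considered.

\begin{lemma}\label{lem.sample}
With probability at least $1-2^{-J}$, the following hold for every copy, every $i\in[T]$, every block $B$ of level $\ell\geq1$, and every $w\in[-1,1]^K$:
\begin{subequations}\label{eq.good}
\begin{align}
m/4\leq\|g_i\|_1&\leq2m,\label{eq.good_g}\\
|\sqrt N\,\bar h_B(w)-g_B^\top w_B|&\leq m2^\ell\big(4e^{-m/4}+2\sqrt{m2^\ell/N}\big),\label{eq.good_h}\\
|\Lambda_0\sqrt{KN}\,\bar H(w)-g^\top w|&\leq K\big(c_2/4+2\sqrt{K/N}\big).\label{eq.good_H}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The entries of $g$ are independent. Each entry $\gamma$ has $\E\gamma^2=1$ and $\E\gamma^4\leq3$, so $\E|\gamma|\geq1/2$ by H\"older's inequality. Hence $\E e^{-|\gamma|/4}\leq1-\frac18+\frac1{32}\leq e^{-3/32}$. Also, $\E e^{|\gamma|}\leq2e^{1/2}$. By Markov's inequality, each side of \eqref{eq.good_g} fails with probability at most $e^{-m/32}$.

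Next consider $\operatorname{cl}_\Lambda$ in dimension $d$. Fix a vertex $w\in\{\pm1\}^d$, and put $U:=(\xi^\top w-\operatorname{cl}_\Lambda(w,\xi))/\sqrt d$ and $a:=e^{-\Lambda^2/2}$. The variable $U$ is symmetric, and Hoeffding's inequality gives $\Prob[|U|>y]\leq2ae^{-y^2/2}$ for $y\geq0$. Thus $\E U^{2k}\leq2a\,2^kk!$ for $k\geq1$. Since $2^kk!/(2k)!\leq1/k!$,
\[
\E e^{\lambda U}\leq1+2a(e^{\lambda^2}-1)\leq e^{4a\lambda^2}\quad\text{for all }\lambda\in(0,1].
\]
Therefore $N\bar U\leq4a\lambda N+d/\lambda$, except with probability $e^{-d}$. For $\lambda=\min\{1,\sqrt{d/(4aN)}\}$, this bound is at most $4\sqrt{adN}+2d$. Take a union bound over the vertices, and note that $U$ is odd and multilinear in $w$. Except with probability $(2/e)^d$, one obtains
\[
\sqrt{dN}\,|\bar U|\leq d\big(4e^{-\Lambda^2/4}+2\sqrt{d/N}\big)\quad\text{for all }w\in[-1,1]^d.
\]
This gives \eqref{eq.good_h} and \eqref{eq.good_H}. In total there are $18T$ exceptional events, each of probability at most $e^{-m/32}$, and $18Te^{-m/32}\leq2^{-J}$ for $J\geq2$.
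\end{proof}

We can now show that every acceptable point has a large true residual.

\begin{theorem}\label{th.lower}
There are absolute constants $c_0,C_0,J_0>0$ such that, for every integer $J\geq J_0$, there is a problem satisfying Assumption~\ref{ass.main} with the following properties. It has smooth functions, at most $2^{C_0J}$ variables and constraints, and a compact feasible set on which the LICQ holds. For every $N\geq C_0J2^J$, with probability at least $1-2^{-J}$, the implication
\[
R_{f_\Scal}(b)\leq\frac{c_0}{\sqrt{JN}}\quad\Longrightarrow\quad R_f(b')\geq c_0\sqrt{\frac{J2^J}N}
\]
holds for all primal-dual points $b$ and $b'$ that have the same component $x$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.realize} to the construction in \S\ref{sec.instance}, with $\kappa$ from Lemma~\ref{lem.lipschitz}. We shall choose a small absolute constant $\tau\in(0,1]$, and then take $J$ and $N/K$ larger than suitable absolute constants. In particular, we require $2\sqrt{K/N}\leq c_2/4$. Suppose that \eqref{eq.good} holds and that $R_{f_\Scal}(b)\leq\epsilon:=\tau\kappa/\sqrt{mN}$. Let $(t,v):=\zeta(x)$.

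\emph{Step 1: a group whose weight is rising is aligned with the sample.} Consider a copy $r$ and a group $i$ with $t_r\in(i-1,i+1)$. Below, $\sigma_i>0$ and $\sigma_i'$ are evaluated at $t_r$. The only active block containing $i$ is $\{i\}$, and its weight is $\sigma_i$. Also, $\alpha_{i'}(t_r)=0$ for all $i'\geq i$. Hence, for each coordinate $j$ of this group, one has $\|\partial_jX\|_1=1$ and
\[
\kappa^{-1}\sqrt{mN}\,\partial_j\bar\phi=-\sigma_ig^{(j)}-\sqrt{mN}\,u\,\partial_j\bar H(w).
\]
By \eqref{eq.good_g} and \eqref{eq.good_H}, one has $|\bar H|\leq3\sqrt{K/N}$ on the cube. By multilinearity, $\partial_j\bar H$ obeys the same bound. The last term above is thus at most $3\sqrt{m/K}\leq\tau$ in magnitude when $J$ is large.

Apply \eqref{eq.stat_v} with $\varsigma$ equal to the sign of $g^{(j)}$. It shows that either $g^{(j)}w^{(j)}\geq|g^{(j)}|/2$ or $\sigma_i|g^{(j)}|\leq6\tau$. In both cases, $g^{(j)}w^{(j)}\geq|g^{(j)}|/2-9\tau/\sigma_i$. If $\sigma_i\geq144\tau$, then summing over $j$ and using \eqref{eq.good_g} gives $g_i^\top w_i\geq m/16$. If $\sigma_i<144\tau$, then $\sigma_i'\leq C\sqrt\tau$ and $g_i^\top w_i\geq-2m$. Thus, in either case,
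\[
\sigma_i'\,g_i^\top w_i\geq m\sigma_i'/16-Cm\sqrt\tau.
\]
The numbers $i+rT$ run through all residues modulo $6T$. So at most two pairs $(r,i)$ have $\sigma_i'(t_r)\neq0$, and these derivatives sum to at least $c_1$. Consequently,
\begin{equation}\label{eq.step1}
\sum_r\sum_i\sigma_i'(t_r)\,(g_i^r)^\top w_i^r\geq m\big(c_1/16-C\sqrt\tau\big).
\end{equation}

\emph{Step 2: an entire copy is aligned with the sample.} By \eqref{eq.stat_t} and Lemma~\ref{lem.lipschitz},
\[
\Big|\sum_r\sum_B\lambda_B'(t_r)\sqrt N\,\bar h_B(w^r)\Big|\leq C\tau m.
\]
Replace each $\sqrt N\,\bar h_B$ by $g_B^\top w_B$. This changes nothing at level zero. By \eqref{eq.weights}, \eqref{eq.good_h}, and the bound on the number of active blocks, it changes the sum by at most
\[
Cm\sum_{\ell=1}^J\big(e^{-m/4}+\sqrt{m2^\ell/N}\big)\leq Cm\big(Je^{-m/4}+\sqrt{K/N}\big).
\]
By the identity in \eqref{eq.weights}, each copy has $\sum_B\lambda_B'g_B^\top w_B=\sum_i\sigma_i'g_i^\top w_i-\sigma_*'g^\top w$. With \eqref{eq.step1}, this gives
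\[
\sum_r\sigma_*'(t_r)\,(g^r)^\top w^r\geq m\Big(\frac{c_1}{16}-C\sqrt\tau-CJe^{-m/4}-C\sqrt{K/N}\Big)\geq\frac{c_1m}{32},
\]
provided that $\tau$ is small and that $J$ and $N/K$ are large. The derivative $\sigma_*'(t_r)$ is nonzero for at most one $r$ and lies in $[0,\|\rho'\|_\infty/T]$. Hence some copy has $g^\top w\geq c_2K$.

\emph{Step 3: the true residual is large.} For that copy, \eqref{eq.good_H} gives $\bar H(w)\geq2\delta$, where $\delta:=\frac{c_2}{4\Lambda_0}\sqrt{K/N}\leq1$. Its variable $u$ has $\|\partial_uX\|_1=1$ and $\partial_u\bar\phi=\kappa(2Ku-\bar H(w))$. If $u\leq1/(2K)$, then \eqref{eq.stat_v} with $\varsigma=1$ gives $2Ku\geq2\delta-5\tau/\sqrt{mN}\geq\delta$ for large $J$. Otherwise, $2Ku>1\geq\delta$. In both cases $2Ku\geq\delta$, and in particular $u>0$.

Now apply Lemma~\ref{lem.realize} to $b'$ and the true distribution, for which the derivative in $u$ is $2\kappa Ku\geq\kappa\delta$. Either $R_f(b')>1$, or \eqref{eq.stat_v} with $\varsigma=-1$ gives $5R_f(b')\geq\kappa\delta$. Thus $R_f(b')\geq\kappa\delta/5$. Since $m=100J$ and $K=100J2^J$, the theorem follows.
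\end{proof}

\subsection{Upper Bound}\label{sec.upper}

We now show that the exponential in the lower bound has the right order. Fix a problem satisfying Assumption~\ref{ass.main}, a sample size $N$, and a tolerance $\epsilon$ with $\theta:=\epsilon\sqrt N\leq1$. The symbols of \S\ref{sec.construction} and \S\ref{sec.lower} are not needed in this subsection, and some letters are reused.

The plan is to guess the sampled objective, take an approximate KKT point of the guess, and observe the sampled gradient there with a little added noise. If the point fails the test, the observation is used to update the guess. For Gaussian sampling errors, each round succeeds with probability at least $e^{-C/\theta^2}$, so only a limited amount is learned about the sample before a good point appears. Lindeberg's replacement method (see, e.g., \cite{Chatterjee}) transfers this to the actual sample. Perturbing the answers in order to limit adaptivity is an idea from adaptive data analysis \cite{DFHPRR}.

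The first lemma is the usual penalty argument for approximate KKT points; see \cite{AHM}.

\begin{lemma}\label{lem.akkt}
If $\tilde f$ is continuously differentiable and bounded below, then for every $\epsilon'>0$ there is an interior point $b$ with $R_{\tilde f}(b)<\epsilon'$.
\end{lemma}

\begin{proof}
Let $\bar x$ be feasible, and consider $\tilde f+\frac\mu2(\|c_\Ecal\|_2^2+\|(c_\Ical)_+\|_2^2)$ for $\mu>0$. By Ekeland's principle \cite{Ekeland}, there is a point $x$ at which this function has value at most $\tilde f(\bar x)$ and gradient norm less than $\epsilon'$. The constraint violation at $x$ is at most $\sqrt{2(\tilde f(\bar x)-\inf\tilde f)/\mu}$. Set $y_\Ecal=\mu c_\Ecal(x)$, $y_\Ical=\mu(c_\Ical(x))_+$, $s=(c_\Ical(x))_-+\eta\mathbf1$, and $z=y_\Ical+\eta\mathbf1$. The conclusion holds if $\mu$ is large and then $\eta>0$ is small.
\end{proof}

Fix a countable list of points that is dense in the open set of interior points. By continuity, the point in Lemma~\ref{lem.akkt} can be taken from this list. Set $\delta:=N^{-1/2}$ and $q_x(\xi):=\nabla F(x,\xi)-\nabla f(x)$, so that $\|q_x\|_2\leq2$ and $\E\|q_x\|_2^2\leq1$. Let $\|\cdot\|$ be the norm of $L^2(\Prob_\xi)$. The operator $Q_xh:=\E[h(\xi)q_x(\xi)]$ from this space to $\R^n$ has Hilbert--Schmidt norm at most one.

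For a bounded function $h$ with mean zero, define the guess $f_h(x):=\E[(1+\delta h(\xi))_+F(x,\xi)]$. It is continuously differentiable and bounded below. Since $(1+a)_-\leq a^2/4$ for all $a\in\R$,
\begin{equation}\label{eq.guess}
\|\nabla f_h(x)-\nabla f(x)-\delta Q_xh\|_2\leq\delta^2\|h\|^2/4.
\end{equation}

An \emph{input} is a random family $\nu$ of vectors $\nu(x)\in\R^n$, indexed by the primal components of the listed points. The \emph{sample input} is $\nu_\Scal(x):=\sqrt N(\nabla f_\Scal(x)-\nabla f(x))$. The \emph{Gaussian input} is $\nu_{\mathsf G}(x):=\mathsf G(q_x)$, taken entrywise, where $\mathsf G$ is the centered Gaussian process on $L^2(\Prob_\xi)$ whose covariance is the inner product.

Given an input $\nu$ and an integer $M\geq2$, set $\sigma:=M^{-2}$, $h_1:=0$, and $\Sigma_1:=I$. For $j=1,\dots,M$, perform the following steps.
\begin{enumerate}
\item Let $b_j$ be the first listed point with $R_{f_{h_j}}(b_j)<\epsilon/4$, and let $x_j$ be its primal component. Write $Q_j:=Q_{x_j}$ and $V_j:=Q_j\Sigma_jQ_j^*$.
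\item Observe the \emph{answer} $Y_j:=\nu(x_j)+\sigma U_j$, where $U_j$ is a fresh standard Gaussian vector in $\R^n$.
\item Set
\begin{align*}
h_{j+1}&:=h_j+\Sigma_jQ_j^*(V_j+\sigma^2I)^{-1}(Y_j-Q_jh_j),\\
\Sigma_{j+1}&:=\Sigma_j-\Sigma_jQ_j^*(V_j+\sigma^2I)^{-1}Q_j\Sigma_j.
\end{align*}
\end{enumerate}
By induction, $0\preceq\Sigma_j\preceq I$, and both $h_j$ and the range of $I-\Sigma_j$ lie in the span of the entries of $q_{x_1},\dots,q_{x_{j-1}}$. Thus $h_j$ is bounded with mean zero, and the steps are well defined. Note that $h_j$, $\Sigma_j$, and $b_j$ are functions of the earlier answers alone.

Let $j_*$ be the first $j\in[M]$, if there is one, with
\begin{equation}\label{eq.select}
\|Q_j(h_{j+1}-h_j)\|_\infty\leq\theta/8\quad\text{and}\quad\|h_j\|\leq M^4.
\end{equation}
To measure failure smoothly, define the $C^3$ function
\[
\psi(v):=\rho\Big(\sum_{i\in[n]}\big(4|v^{(i)}|/\theta-1\big)_+^4\Big).
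\]
It is zero if $\|v\|_\infty\leq\theta/4$ and one if $\|v\|_\infty\geq\theta/2$. For $k\leq3$, its $k$th derivative in a direction $w$ is at most $C(\|w\|_2/\theta)^k$ in magnitude. Indeed, write the inner sum as $\sum_ia_i^4$. Only points with $\sum_ia_i^4\leq1$ matter, and at these $\sum_ia_i^{4-k}|w^{(i)}|^k\leq\|w\|_2^k$ for $k=1,2,3$. Finally, define
\[
L:=\psi(\nu(x_{j_*})-Q_{j_*}h_{j_*})\quad\text{and}\quad p(\nu):=\E[L^{12}],
\]
with $L:=1$ if $j_*$ does not exist.

\begin{lemma}\label{lem.gaussian}
There is an absolute constant $C_1\geq1$ such that $p(\nu_{\mathsf G})\leq Ce^{-\sqrt M}$ for all $M\geq M_0:=\lceil e^{C_1/\theta^2}\rceil$.
\end{lemma}

\begin{proof}
Note that $M\geq1/\theta$. Step 3 is the formula for Gaussian conditioning. Thus, given $Y_1,\dots,Y_{j-1}$, the process $\mathsf G$ is Gaussian with mean $\langle h_j,\cdot\rangle$ and covariance operator $\Sigma_j$. We bound the probabilities of three events.

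First, given the earlier answers, $Q_j(h_{j+1}-h_j)$ is a centered Gaussian vector with covariance at most $V_j$. Its variances therefore sum to at most one. By \v Sid\'ak's inequality \cite{Sidak}, the probability that a centered Gaussian vector lies in a centered cube is at least the product of the probabilities for its entries. A standard Gaussian variable lies in $[-a,a]$ with probability at least $e^{-C/a^2}$ for every $a>0$. Hence the first condition in \eqref{eq.select} has conditional probability at least $e^{-C/\theta^2}$, which is at least $M^{-1/2}$ if $C_1$ is large. It fails for all $j\in[M]$ with probability at most $e^{-\sqrt M}$.

Second, given the earlier answers, $h_{j+1}-h_j$ is centered Gaussian with covariance $\Sigma_j-\Sigma_{j+1}$, whose trace is at most $\sigma^{-2}=M^4$. By diagonalization and Jensen's inequality, a centered Gaussian vector $G$ with $\E\|G\|^2\leq a$ satisfies
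\begin{equation}\label{eq.gaussnorm}
\E\exp(\|G\|^2/(4a))\leq\sqrt2.
\end{equation}
Thus, except with probability $\sqrt2Me^{-M^2/4}$, every increment has norm at most $M^3$. In that case the second condition in \eqref{eq.select} holds for all $j$.

Third, given $Y_1,\dots,Y_j$, the vector $\nu_{\mathsf G}(x_j)-Q_jh_{j+1}$ is centered Gaussian with covariance $\sigma^2V_j(V_j+\sigma^2I)^{-1}$. Its variances $a_i$ are at most $\sigma^2$ and sum to at most one. Using $e^{-y}\leq1/y$, its $\ell_\infty$-norm exceeds $\theta/8$ with probability at most
\[
\sum_i2e^{-\theta^2/(128a_i)}\leq\sum_i\frac{512a_i}{\theta^2}e^{-\theta^2/(256\sigma^2)}\leq512M^2e^{-M^2/256}.
\]

If none of these events occurs for any $j$, then $j_*$ exists and $\|\nu_{\mathsf G}(x_{j_*})-Q_{j_*}h_{j_*}\|_\infty\leq\theta/4$, so $L=0$. A union bound completes the proof.
\end{proof}

The next lemma compares the two inputs, with an error that does not depend on $n$.

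\begin{lemma}\label{lem.swap}
If $M\geq M_0$ and $N\geq M^{18}$, then $p(\nu_\Scal)\leq2p(\nu_{\mathsf G})+CM^{30}N^{-2}$.
\end{lemma}

\begin{proof}
Let $\nu$ be any input. Let $W$ be independent of $\nu$ and be of one of two types: either $W(x)=q_x(\xi)$ for a fresh draw $\xi$, or $W$ is a copy of $\nu_{\mathsf G}$. Run the procedure with input $\nu$, and set
\[
A:=\sigma^{-1}\sum_{j\in[M]}W(x_j)^\top U_j,\qquad B:=\sigma^{-1}\Big(\sum_{j\in[M]}\|W(x_j)\|_2^2\Big)^{1/2},\qquad Z:=|A|+B.
\]
Given $(\nu,W)$, the law of the answers under the input $\nu+tW$ has density $e^{tA-t^2B^2/2}$ with respect to their law under $\nu$. Hence
\[
p(\nu+tW)=\E[\varphi(t)],\quad\text{where}\quad\varphi(t):=L(t)^{12}e^{tA-t^2B^2/2}.
\]
Here $L(t):=\psi(\nu(x_{j_*})+tW(x_{j_*})-Q_{j_*}h_{j_*})$, or $L(t):=1$ if $j_*$ does not exist, and all quantities refer to the run with input $\nu$.

We claim that $\E e^{Z/\beta}\leq C$ for $\beta:=8\sqrt M/\sigma=8M^{5/2}$. For the first type, $\sigma B\leq2\sqrt M$. Given $(\nu,\xi)$, the sum $D_\xi:=\sum_jq_{x_j}(\xi)^\top U_j$ has conditionally centered Gaussian increments of variance at most four. Thus $\E e^{\lambda D_\xi}\leq e^{2M\lambda^2}$ for all $\lambda\in\R$, and the claim follows since $\sigma A=D_\xi$. For the second type, condition on the run. Then \eqref{eq.gaussnorm} with $a=M$ controls $\sigma B$, and $\sigma A$ is centered Gaussian with variance $\E_\xi D_\xi^2$. With an independent standard Gaussian variable $\gamma$, Jensen's inequality gives
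\[
\E e^{\lambda\sigma A}\leq\E e^{\lambda^2D_\xi^2/2}=\E e^{\lambda\gamma D_\xi}\leq\E e^{2M\lambda^2\gamma^2}\leq2\quad\text{for }\lambda=\pm\frac1{4\sqrt M}.
\]
The claim now follows from the Cauchy--Schwarz inequality.

Since $\sigma\leq\theta$, the $k$th derivatives of $L(t)$ and of $e^{-t^2B^2/2}$ are bounded by $CB^k$ for $k\leq3$. Therefore,
\[
|\varphi^{(k)}(t)|\leq CZ^ke^{\delta Z}\big(L(0)+C\delta Z\big)^9\quad\text{for }t\in[0,\delta]\text{ and }k\in[3].
\]
The condition $N\geq M^{18}$ ensures $\delta\beta\leq1/8$. By the claim and H\"older's inequality with exponents $4$ and $4/3$,
\begin{equation}\label{eq.derivs}
\E\sup_{t\in[0,\delta]}|\varphi^{(k)}(t)|\leq C\beta^k\big(p(\nu)+(\delta\beta)^{12}\big)^{3/4}\quad\text{for }k\in[3].
\end{equation}
Given $\nu$ and the run, $\varphi(0)$, $\varphi'(0)$, and $\varphi''(0)$ are polynomials of degree at most two in $(W(x_j))_{j\in[M]}$. The two types have the same means and covariances, so the expectations of these three quantities do not depend on the type. By Taylor's theorem, changing the type changes $p(\nu+\delta W)$ by at most $C\delta^3\beta^3(p(\nu)+(\delta\beta)^{12})^{3/4}$. By \eqref{eq.derivs} with $k=1$, deleting the term $\delta W$ changes it by at most $C\delta\beta(p(\nu)+(\delta\beta)^{12})^{3/4}$.

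Let $\bar p$ be the maximum of $p$ over all inputs that equal $\delta$ times a sum of $N$ or $N-1$ independent terms of these two types. These inputs include $\nu_\Scal$. Each of them is obtained, in distribution, from $\nu_{\mathsf G}$ by at most $N$ changes of type and one deletion. Hence, by Young's inequality,
\[
\bar p\leq p(\nu_{\mathsf G})+C\delta\beta^3\big(\bar p+(\delta\beta)^{12}\big)^{3/4}\leq p(\nu_{\mathsf G})+\tfrac12\big(\bar p+(\delta\beta)^{12}\big)+C\delta^4\beta^{12}.
\]
Rearranging, and using $\delta^4\beta^{12}\leq CM^{30}N^{-2}$, gives the result.
\end{proof}

These lemmas yield the upper bound.

\begin{theorem}\label{th.upper}
For every problem satisfying Assumption~\ref{ass.main}, every $N\geq1$, and every $\epsilon\in(0,N^{-1/2}]$, there is an $\epsilon$-solver, depending on the distribution of $\xi$, that returns interior points and satisfies
\[
N\,\E\|\nabla f(x(\Scal))-\nabla f_\Scal(x(\Scal))\|_\infty^2\leq e^{C/(N\epsilon^2)}.
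\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the infimum of $\|\nu_\Scal(x)\|_\infty$ over the listed points $b$ with $R_{f_\Scal}(b)<\epsilon$. Such points exist by Lemma~\ref{lem.akkt}, so $\Delta\leq2\sqrt N$. Let the solver return the first such point with $\|\nu_\Scal(x)\|_\infty\leq\Delta+1$. It suffices to show that $\E\Delta^2\leq CM_0^{40}$.

Let $M\geq M_0$ and $N\geq M^{18}$, and run the procedure with input $\nu_\Scal$. If $L<1$, then $j=j_*$ exists and $\|\nu_\Scal(x_j)-Q_jh_j\|_\infty<\theta/2$. By \eqref{eq.guess} and \eqref{eq.select},
\[
R_{f_\Scal}(b_j)<\frac\epsilon4+\frac{\delta\theta}2+\frac{M^8}{4N}\leq\epsilon\quad\text{and}\quad\|\nu_\Scal(x_j)\|_\infty\leq\|h_j\|+\frac\theta2\leq2M^4.
\]
Thus Lemmas~\ref{lem.gaussian} and~\ref{lem.swap} give
\begin{equation}\label{eq.tail}
\Prob[\Delta>2M^4]\leq p(\nu_\Scal)\leq Ce^{-\sqrt M}+CM^{30}N^{-2}.
\end{equation}
Let $M_1:=\lfloor N^{1/40}\rfloor$. If $M_1<M_0$, then $\Delta^2\leq4N\leq4M_0^{40}$. Otherwise, \eqref{eq.tail} and the inequalities $M_1^{40}\leq N\leq(M_1+1)^{40}$ yield
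\[
\E\Delta^2\leq4M_0^8+\sum_{M=M_0}^{M_1-1}4(M+1)^8\,\Prob[\Delta>2M^4]+4N\,\Prob[\Delta>2M_1^4]\leq4M_0^8+C.\qedhere
\]
\end{proof}

\subsection{Consequences for Retrospective Approximation}

Combining the two bounds gives our main result.

\begin{theorem}\label{th.main}
There are absolute constants $c,C>0$ such that the quantity \eqref{eq.chi} satisfies \eqref{eq.main} for all $N\geq C$ and all $\epsilon\in(0,c/\sqrt N]$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th.upper} and the gradient bound in Assumption~\ref{ass.main}. For the lower bound, let $J$ be the largest integer with $J\leq c_0^2/(N\epsilon^2)$ and $C_0J2^J\leq N$. The hypotheses ensure that $J\geq\max\{J_0,2\}$. By Theorem~\ref{th.lower} and \eqref{eq.triangle}, every $\epsilon$-solver for the corresponding problem has gradient error at least $\frac12c_0\sqrt{J2^J/N}$ with probability at least $1/2$. Hence $\chi(N,\epsilon)\geq c_0^2J2^J/8$. By the maximality of $J$, either $J+1>c_0^2/(N\epsilon^2)$ or $J2^J>N/(4C_0)$. Each case gives the desired bound.
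\end{proof}

We close the analysis by restating these results for the outer loop of \cite{CKR}. An \emph{inner solver} is now any rule that returns primal-dual points $\hat b_k$ satisfying \eqref{eq.test} without using later samples.

\begin{corollary}\label{cor.ra}
There are absolute constants $c,C>0$ such that the following hold among problems satisfying Assumption~\ref{ass.main}. Write $\underline\epsilon_k:=\min_{a\in[5]}\epsilon_{k,a}$.
\begin{enumerate}
\item[(a)] If $\underline\epsilon_k\geq\theta/\sqrt{N_k}$ for all $k$, where $\theta\in(0,1]$, then every problem has a distribution-dependent inner solver for which the sampling-error assumption of \cite{CKR} holds with constant $e^{C/\theta^2}$.
\item[(b)] If $N_k\geq2$ and $\underline\epsilon_k\geq C/\sqrt{N_k\ln N_k}$ for all $k$, then every problem has a distribution-dependent inner solver with $\E R_f(\hat b_k)\leq\underline\epsilon_k+CN_k^{-1/4}$ for all $k$.
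\item[(c)] For every $N\geq C$, there is a problem with at most $N^C$ variables and constraints on which the following holds for every inner solver. If $N_k=N$, $\gamma_{k,a}=0$, and $\epsilon_{k,a}\leq c/\sqrt{N\ln N}$ for all $a\in[5]$, then $R_f(\hat b_k)\geq c$ with probability at least $1-N^{-1/2}$.
\item[(d)] For every $\Lambda>0$, there is a single problem on which the following holds for every inner solver. Suppose that $b_{k,0}=\hat b_{k-1}$, that $N_k\to\infty$ with $N_k/N_{k-1}$ bounded, and that the prescribed tolerances satisfy $\gamma_{k,a}\to0$ and $\epsilon_{k,a}\sqrt{N_k}\to0$ for all $a\in[5]$. Then $\limsup_{k\to\infty}\sqrt{N_k}\,\E R_f(\hat b_k)\geq\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Any $\epsilon$-solver with $\epsilon\leq\underline\epsilon_k$ satisfies \eqref{eq.test}, so (a) follows from Theorem~\ref{th.upper}. For (b), apply that theorem with $\epsilon=\min\{\underline\epsilon_k,N_k^{-1/2}\}$. If the constant in the hypothesis is large enough, then its bound is at most $C\sqrt{N_k}$, and \eqref{eq.triangle} gives the claim. For (c), apply Theorem~\ref{th.lower} with the largest $J$ satisfying $C_0J2^J\leq N$. Then $J\leq C\ln N$ and $J2^J>N/(4C_0)$, so $2^{-J}\leq N^{-1/2}$ for large $N$.

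For (d), use the problem of Theorem~\ref{th.lower} with $J\geq2$ so large that $c_0\sqrt{J2^J}\geq4\Lambda$. Let $\mathcal A_k$ be the event that $R_f(\hat b_k)\geq4\Lambda/\sqrt{N_k}$. By independence and Chebyshev's inequality, the error of $\nabla f_{\Scal_k}$ at the starting point is at most $2/\sqrt{N_k}$ with probability at least $3/4$. If this occurs and $\mathcal A_{k-1}$ does not, then \eqref{eq.triangle} bounds the right-hand sides of \eqref{eq.test} by a deterministic sequence that is $o(N_k^{-1/2})$. For large $k$, Theorem~\ref{th.lower} then forces $\mathcal A_k$, outside an event of probability at most $1/4$. Thus $\Prob[\mathcal A_{k-1}]+\Prob[\mathcal A_k]\geq1/2$ for all large $k$, so $\Prob[\mathcal A_k]\geq1/4$ infinitely often.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have determined, up to the constant in the exponent, the best problem-independent bound on the sampling error at a point that passes a maximum-norm KKT test. For tolerances proportional to $N^{-1/2}$, the assumption made in \cite{CKR} can always be met by some selection of points. For tolerances below a small multiple of $1/\sqrt{N\ln N}$, there are problems on which, with high probability, the test accepts only points with a true residual of constant size. No change to the inner solver can help on such problems. Since the $\ell_2$-norm dominates the $\ell_\infty$-norm, the lower bound also holds for Euclidean tests of the same residuals.

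Several questions are left open. Our examples use nonconvex equality constraints and a feasible set of large diameter, and we do not determine the corresponding bounds for convex feasible sets or for objectives of bounded range. We prove no lower bound for a full run with relative tolerances that stay bounded away from zero. Finally, it is not known whether the points of Theorem~\ref{th.upper} can be found efficiently from the sample alone.

\end{document}
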